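# The Price of an Adaptive Adversary in Corruption-Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the dimension can be removed from corruption-robust offline reinforcement learning. Consider a linear MDP with dimension $d$, horizon $H$ and parameter norm $\rho$, and a comparator policy with per-step relative condition number $\kappa$. As in Zhang, Chen, Zhu and Sun (2021), an adversary reads all $N$ tuples and then replaces an $\epsilon$ fraction. After a burn-in that does not depend on $d$, and up to logarithms and the trivial cap $H$, the minimax optimality gap is
$$H^2\sqrt{\kappa\epsilon}\cdot\min\Big\{\rho,\ 1+\Big(\frac{d}{\epsilon N}\Big)^{1/4}\Big\}.$$
The second factor disappears if the adversary must commit before the data are drawn. Thus a learner can remove the dimension from its sample size or the norm from its error, but not both. The lower bound exploits a weakness of data splitting: corrupted tuples can carry information about the clean tuples in other folds. The matching algorithm limits this information by a random perturbation.

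## 1 Introduction

Offline reinforcement learning (RL) relies on logs that an attacker may have edited. Zhang et al. (2021) formalized this threat by letting an adversary inspect the dataset and replace an $\epsilon$ fraction of it. For linear MDPs with partial coverage, their guarantee has a sampling term $\mathrm{poly}(d)/\sqrt N$ and a corruption term $\tilde O(H^2\sqrt d\cdot\sqrt{d\kappa\epsilon})$. The first $\sqrt d$ in the latter is a bound on the parameter norm.

They identify two ways to reduce the dependence on $d$. One is to assume a norm bound $\rho$ that does not grow with $d$. The other is to split the data, so that a value function learned on one fold is independent of the next fold and no covering argument is needed.

Under their contamination model, however, this independence can fail. The replacements in one fold are chosen after the adversary has seen the clean tuples in all the others. This could be a defect of one proof technique, or a real obstacle to learning.

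Later work treats general function approximation (Ye et al., 2023), zero-sum games (Nika et al., 2024) and sparse MDPs. For $s$-sparse MDPs, Tran et al. (2026) obtain a corruption term $\tilde O(H^3\sqrt{s\kappa\epsilon})$ even when $d>N$. We know of no lower bound in this literature that distinguishes an *adaptive* adversary, who sees the sample, from an *oblivious* one, who only changes the sampling distribution.

That distinction has been studied in robust statistics. Following Blanc et al. (2022), Blanc and Valiant (2024) show that the two adversaries are equivalent if the sample is enlarged by a factor polynomial in its size and in the logarithm of the domain size. They also show that their reduction needs a dependence on the domain. The closest separations to ours are a polynomial gap for Gaussian mean testing (Canonne et al., 2023) and an unbounded gap for a specially constructed distribution class (Lechner et al., 2025). These results leave the following question open:

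*How much does an offline learner lose because the adversary has seen the data, and how many samples remove that loss?*

Our contributions are as follows.

1. We prove that every learner suffers a gap $\Omega(\min\{H,H^2\rho\sqrt{\kappa\epsilon}\})$ in high dimension until $N$ reaches about $d/(\rho^4\epsilon)$ (Theorem 3.2). This range includes sample sizes far larger than $d$.
2. With a dimension-free sample size, we attain $O(H^2\sqrt{\kappa\epsilon})$ against an oblivious adversary and $\tilde O(H^2\rho\sqrt{\kappa\epsilon})$ against an adaptive one (Theorem 3.3).
3. We attain $\tilde O(H^2\sqrt\kappa\,(\sqrt\epsilon+(\epsilon d/N)^{1/4}))$ against an adaptive adversary (Theorem 3.4). This matches the lower bound throughout the transition between the two error levels.

These results do not contradict the bounds stated by Zhang et al., which carry polynomial factors of $d$. They show how much dimension dependence any improvement must retain.

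## 2 Preliminaries

**Environment.** We consider a time-homogeneous MDP with finite but arbitrarily large spaces $\mathcal S,\mathcal A$, horizon $H$, and a known initial distribution $\mu_0$. Policies are Markov, and may be stochastic and time-dependent. Let $J(\pi)$ be the expected return and $d_h^\pi$ the state-action law at step $h$. The gap to a comparator $\tilde\pi$ is $\mathrm{SubOpt}(\pi,\tilde\pi)=J(\tilde\pi)-J(\pi)$.

**Assumption 2.1 (Norm-bounded linear MDP).** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. Rewards lie in $[0,1]$ with mean $\phi(s,a)^\top\theta$, and $P(s'|s,a)=\phi(s,a)^\top\mu(s')$. Moreover, $\|\theta\|\le\rho$ and $\|\sum_{s'}V(s')\mu(s')\|\le\rho$ whenever $\|V\|_\infty\le1$.

The normalization of Zhang et al. corresponds to $\rho=\sqrt d$.

**Clean data and coverage.** The clean dataset consists of $N$ i.i.d. tuples $(s,a,r,s')$, with $(s,a)$ drawn from an unknown distribution $\nu$. With $0/0=0$, define
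$$\kappa(\pi)=\max_h\sup_w\frac{\mathbb E_{d_h^\pi}(\phi^\top w)^2}{\mathbb E_\nu(\phi^\top w)^2}.$$
Taking $V=1$ shows that constants are linear in $\phi$, and that $\rho,\kappa(\pi)\ge1$.

Zhang et al. use the occupancy averaged over $h$, whose condition number lies between $\kappa(\pi)/H$ and $\kappa(\pi)$. Under their definition, our lower bounds hold unchanged and our upper bounds lose at most $\sqrt H$.

**Contamination model.** Both adversaries know the MDP, $\nu$ and the algorithm. Neither sees the learner's random bits.

**Assumption 2.2 (Adaptive contamination).** After reading the clean dataset, the adversary replaces at most $\epsilon N$ tuples arbitrarily. This is the model of Zhang et al.

**Assumption 2.3 (Oblivious contamination).** The learner receives $N$ i.i.d. tuples from a law within total variation distance $\epsilon$ of the clean law.

The learner knows $\epsilon$ and $\rho$. The *minimax gap* is the infimum of all $g$ with the following property: for each feature map, some learner achieves $\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le g$ with probability at least $3/4$, for every MDP, $\nu$, adversary and comparator with $\kappa(\tilde\pi)\le\kappa$.

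Throughout, $c,C$ are absolute constants, and tildes on asymptotic notation hide powers of $\log(\rho/\epsilon)$ only.

## 3 Algorithms and Main Results

**Theorem 3.1 (Minimax gap).** Let $H\ge2$, $d\ge3$, $\rho\ge10$, $\kappa\ge20$, $0<\epsilon\le1/\kappa$ and $N\ge4\rho^6/\epsilon^4$. The minimax gap under oblivious contamination is $\Theta(\min\{H,H^2\sqrt{\kappa\epsilon}\})$. Under adaptive contamination it is
$$\tilde\Theta\left(\min\left\{H,\ H^2\sqrt{\kappa\epsilon}\cdot\min\Big\{\rho,\ 1+\Big(\frac d{\epsilon N}\Big)^{1/4}\Big\}\right\}\right).$$

All our upper bounds use one template. It builds a list of candidate policies from one fold and evaluates them pessimistically on the other. The evaluation uses the minimax Bellman loss of Antos et al. (2008), in the pessimistic manner of Xie et al. (2021) and Zanette et al. (2021).

Let $X_s=\operatorname{conv}\{\phi(s,a):a\in\mathcal A\}$, and let $x_v(s)$ be the Euclidean projection of $v\in\mathbb R^d$ onto $X_s$. Fix an action distribution $\pi_v(\cdot|s)$ with mean feature $x_v(s)$. Define
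$$W=\{w:\|w\|\le H\rho,\ 0\le\phi^\top w\le H\},\qquad \mathcal G=\{\phi^\top b:\|b\|\le3H\rho,\ |\phi^\top b|\le2H\},$$
where the inequalities hold at every $(s,a)$. For $w,w'\in W$ and $g\in\mathcal G$, put
$$y=\phi(s,a)^\top w-r-x_v(s')^\top w',\qquad \ell^v_{w,w',g}=2g(s,a)\,y-g(s,a)^2 .$$

> **Algorithm 1: List and Validate**
>
> Input: a dataset, a fold size $n$, a list rule and a tolerance $\alpha$.
>
> 1. Clip rewards to $[0,1]$. Put $n$ uniformly chosen tuples in $D_1$ and the rest in $D_2$.
> 2. Apply the list rule to $D_1$ to obtain a finite list $L\subset\mathbb R^d$.
> 3. Consider every policy with arbitrary $\pi_1$ and with $\pi_h=\pi_{v_h}$, $v_h\in L$, for $h\ge2$. Let $\hat J(\pi)$ be the minimum of $\mathbb E_{\mu_0,\pi_1}\phi^\top w_1$ over $w_1,\dots,w_H\in W$, subject to
> $$\max_{g\in\mathcal G}\hat{\mathbb E}_{D_2}\,\ell^{v_{h+1}}_{w_h,w_{h+1},g}\le\alpha\quad\text{for all }h\in[H].$$
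> Here $w_{H+1}=0$ and $v_{H+1}\in L$ is arbitrary. Set $\hat J(\pi)=-\infty$ if the constraints are infeasible.
> 4. Output a maximizer $\hat\pi$ of $\hat J$.

Before specifying the list rules, we show what no algorithm can do.

### 3.1 Minimax Lower-bound

**Theorem 3.2 (Adaptive lower bound).** Let $H\ge2$, $\rho\ge10$, $\kappa\ge20$ and $0<\epsilon\le1/\kappa$. Suppose that
$$d\ge C\rho^4(\epsilon N+1/\epsilon)\log^2(\rho/\epsilon).$$
There is a feature map for which the following holds. For every learner, there are an MDP satisfying Assumption 2.1, a distribution $\nu$, an optimal policy with $\kappa(\pi^*)\le\kappa$, and an adaptive adversary such that, with probability at least $1/3$,
$$\mathrm{SubOpt}(\hat\pi,\pi^*)\ge c\min\{H,H^2\rho\sqrt{\kappa\epsilon}\}.$$

The proof is in Appendix B. Its actions are long strings, which we call *keys*. The log identifies about $\rho^2$ useful keys, each through about $\epsilon N$ tuples. Playing one lowers the probability of failure by order $\gamma\approx\rho\sqrt{\kappa\epsilon}$. Each state also assigns a *label* to each key, and one label is harmful. The adversary erases the evidence of which label this is.

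With probability $\gamma$, the next state comes from a rare pool. Coverage requires only about $\gamma^2N/\kappa$ samples from this pool, so the log shows only part of it. The adversary forges one key that behaves normally on the observed part and has the harmful label on all the rest. A learner that follows the logged keys suffers on the unobserved states. A learner that ignores them gives up their benefit. Either loses order $H^2\gamma$.

**Remark 3.1 (The exponent $1/4$).** A key needs one symbol per rare state, hence about $\gamma^2N/\kappa\approx\rho^2\epsilon N$ symbols. Representing $\rho^2$ keys takes dimension about $\rho^4\epsilon N$. Solving for $\rho$ gives $(d/\epsilon N)^{1/4}$.

When $N$ is very large, we use a standard two-point bound instead.

**Proposition 3.1.** For $H,\rho,\kappa,\epsilon$ as in Theorem 3.2, any $d\ge3$ and any $N$, the minimax gap is at least $c\min\{H,H^2\sqrt{\kappa\epsilon}\}$ under either adversary.

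### 3.2 Robust Learning with a Dimension-Free Sample Size

Let $Z=\operatorname{conv}\{\pm\phi(s,a)\}$. For a compact convex set $X$, let $\psi_X(v)=\max_{x\in X}(v^\top x-\|x\|^2/2)$. This function is convex, and its gradient is the projection onto $X$, which is 1-Lipschitz.

Given $\eta\in[\sqrt\epsilon,1/8]$, set $M=\lceil1/\eta\rceil$ and $\Gamma=\{0,\dots,M\}\times\{-M,\dots,M\}$. A tuple $z=(s,a,r,s')$ and a weight pair $\omega\in\Gamma$ define the convex function
$$f_{z,\omega}(v)=\omega^{(1)}\psi_{X_{s'}}(v)-\omega^{(2)}\phi(s,a)^\top v+8\eta\,\psi_Z(v).\tag{1}$$

For suitable importance weights, a near-stationary point of $\mathbb Ef_{z,\omega}$ gives a policy with nearly the comparator's mean features (Lemma A.3). Matching mean features through importance weights also underlies the primal-dual method of Gabbianelli et al. (2023). We do not know the weights, so we try them all.

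**Gradient list.** For each $\boldsymbol\omega\in\Gamma^n$, run the procedure of Lemma D.1 on $(f_{z_i,\omega_i})_{z_i\in D_1}$ and add its output to $L$.

**Theorem 3.3 (Dimension-free learning).** Let $N\ge4\rho^6/\epsilon^4$ and $\kappa(\tilde\pi)\le\kappa$. With the gradient list and parameters that do not depend on $\kappa$, Algorithm 1 achieves, with probability at least $0.9$:

- (a) $\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le CH^2\sqrt{\kappa\epsilon}$ under oblivious contamination;
- (b) $\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le CH^2\rho\sqrt{\kappa\epsilon}\,\log^{3/2}(2/\epsilon)$ under adaptive contamination.

In (a), the folds are independent and $D_1$ can be large. In (b), we make $D_1$ so small that it probably contains no corrupted tuple.

**Remark 3.2 (An unbounded separation).** Take $H=2$, $\kappa=20$ and $\rho=10/\sqrt{\kappa\epsilon}$. Against an oblivious adversary, $\mathrm{poly}(1/\epsilon)$ samples give gap $O(\sqrt\epsilon)$ in every dimension. Against an adaptive adversary and for large $d$, the gap stays above an absolute constant until $N=\tilde\Omega(\epsilon d)$.

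### 3.3 Robust Learning at Intermediate Sample Sizes

To improve on Theorem 3.3(b), we use a first fold that does contain corrupted tuples, and bound how much they can tell the list about $D_2$. We borrow objective perturbation (Chaudhuri et al., 2011) and $K$-norm noise (Hardt and Talwar, 2010) from differential privacy. Using such stability to protect a holdout set is an idea of Dwork et al. (2015).

We work in the span of the features, where $Z$ is the unit ball of a norm $\|\cdot\|_Z$.

**Perturbed list.** For each $\boldsymbol\omega\in\Gamma^n$, draw $k$ independent vectors $\zeta$ with density proportional to $e^{-\beta\|\zeta\|_Z}$. For each draw, add to $L$ the minimizer of
$$\frac1n\sum_{z_i\in D_1}f_{z_i,\omega_i}(v)+\frac\lambda2\|v\|^2-\zeta^\top v.\tag{2}$$

**Theorem 3.4 (Learning through the transition).** Let $N\ge4\rho^6/\epsilon^4$ and $\kappa(\tilde\pi)\le\kappa$. With the perturbed list and parameters that do not depend on $\kappa$, Algorithm 1 achieves under adaptive contamination, with probability at least $0.9$,
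$$\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le CH^2\sqrt\kappa\left(\sqrt\epsilon+\Big(\frac{\epsilon d}N\Big)^{1/4}\right)\log(2\rho/\epsilon).$$

The usual analysis of objective perturbation bounds a ratio of Hessian determinants pointwise, using low rank or strong regularization. We have neither. The next lemma replaces the pointwise bound with a tail bound that depends only logarithmically on $1/\lambda$.

**Lemma 3.1 (Stability of perturbed minimizers).** Let $F_0$ be $\lambda$-strongly convex with a Lipschitz gradient. Let $G$ be convex, with a $\tau$-Lipschitz gradient taking values in $\tau Z$. Let $P_s$ be the law of the minimizer of $F_0(v)+sG(v)-\zeta^\top v$, with $\zeta$ as above. If $\Lambda\ge2+2\ln(1+\tau/\lambda)$, then for every measurable $E$ and every $t\ge0$,
$$P_1(E)\le e^{-t}+e^{\Lambda(2\beta\tau+t)}P_0(E).$$

**Remark 3.3 (Why the bounds meet).** Noise of size $\eta$ requires $\beta=d/\eta$. The corrupted tuples have total weight $\tau\approx\epsilon/\eta$, so they convey about $\beta\tau\approx\epsilon d/\eta^2$ nats. Validation to squared error $\eta^2$ tolerates $N\eta^2$ nats. Equating the two gives $\eta^4=\epsilon d/N$.

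*Proof of Theorem 3.1.* The upper bounds follow from Theorems 3.3 and 3.4 and the trivial bound $H$. The oblivious lower bound is Proposition 3.1.

For the adaptive lower bound, $N\ge\epsilon^{-2}$ implies that the dimension condition of Theorem 3.2 holds with $\rho$ replaced by
$$\rho'=\min\Big\{\rho,\ \big(d/(2C\epsilon N\log^2(\rho/\epsilon))\big)^{1/4}\Big\},$$
provided $\rho'\ge10$. Use that theorem in this case and Proposition 3.1 otherwise. ∎

## 4 Discussions and Conclusion

Seeing the data multiplies the adversary's damage by as much as the parameter norm $\rho$. Up to logarithms, this factor starts to fall at $N=d/(\rho^4\epsilon)$ and disappears at $N=d/\epsilon$. The effect concerns norms much smaller than $\sqrt d$: when $\rho=\sqrt d$, our burn-in already exceeds $d/\epsilon$. Several questions remain.

1. Our algorithms take exponential time, and we have not optimized the burn-in. Can the same gap be attained efficiently?
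2. The rates hold at constant confidence. Theorem 3.3(b) relies on drawing a clean fold, and we do not know its optimal dependence on the failure probability.
3. The lower bound uses exponentially many actions and concerns Markov policies. The rates for small action sets and for history-dependent policies remain open.

# Appendices

## A Basics

Fix a comparator with $\kappa(\tilde\pi)\le\kappa$. Let $p_h$ be its state law and $\bar\phi_h$ its mean feature at step $h$. Define the mismatch
$$\Delta_h(v)=\max_{w\in W}w^\top\big(\bar\phi_h-\mathbb E_{p_h}x_v(s)\big)\ge0 .$$

Let $e^v_{w,w'}(s,a)=\mathbb E[y\,|\,s,a]$ be the Bellman residual under the clean law. Since $|y|\le2H$, Assumption 2.1 gives $e^v_{w,w'}\in\mathcal G$. Let $\mathcal F_v$ consist of

- the functions $\ell^v_{w,w',g}$ with $g=e^v_{w,w'}$, and
- the functions $-\ell^v_{w,w',g}$ with $e^v_{w,w'}\equiv0$ and any $g\in\mathcal G$.

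Each $f\in\mathcal F_v$ satisfies $\mathbb Ef=\mathbb E_\nu g^2$ and $|f|\le6H|g|\le12H^2$.

Call a dataset *$\alpha$-accurate for $v$* if $\hat{\mathbb E}f\ge\frac12\mathbb Ef-\alpha$ for all $f\in\mathcal F_v$. Replacing a fraction $\epsilon'$ of the dataset increases the required $\alpha$ by at most $24H^2\epsilon'$.

**Lemma A.1.** For fixed $v$, a clean sample of size $N'$ is $CH^2(\rho/\sqrt{N'}+x/N')$-accurate for $v$ with probability at least $1-e^{-x}$.

*Proof.* We have $\ell=y^2-(y-g)^2$. Both $y$ and $y-g$ are bounded by $4H$. Apart from the fixed term $r$, both are linear in $(\phi(s,a),x_v(s'))$, with coefficients of norm at most $5H\rho$. By contraction, the absolute Rademacher complexity of $\{\ell^v_{w,w',g}\}$ is $O(H^2\rho/\sqrt{N'})$.

For $u>0$, multiply each $f\in\mathcal F_v$ by $u/\max\{u,\mathbb Ef\}$. The rescaled class obeys the same Rademacher bound. Its variances are at most $36H^2u$, because $\mathbb Ef^2\le36H^2\mathbb Ef$.

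By Lemma D.2, its deviations are at most $u/2$ when $u=CH^2(\rho/\sqrt{N'}+x/N')$. Undoing the scaling gives $\mathbb Ef-\hat{\mathbb E}f\le(u+\mathbb Ef)/2$. ∎

**Lemma A.2.** If $D_2$ is $\alpha$-accurate for every $v\in L$, then
$$\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le2H\sqrt{\kappa\alpha}+\sum_{h=2}^H\min_{v\in L}\Delta_h(v).$$

*Proof.* For a candidate $\pi$, the true weights $w_h=\theta+\sum_{s'}V^\pi_{h+1}(s')\mu(s')$ lie in $W$ and have zero residuals. Accuracy makes them feasible, so $-\infty<\hat J(\pi)\le J(\pi)$. Accuracy also shows that the residuals $e_h$ of any feasible sequence satisfy $\mathbb E_\nu e_h^2\le4\alpha$.

Choose $\pi_1=\tilde\pi_1$, let $v_h$ minimize $\Delta_h$ over $L$, and let $(w_h)$ attain $\hat J(\pi)$. Summing the residuals under the comparator gives
$$J(\tilde\pi)-\hat J(\pi)=-\sum_{h=1}^H\mathbb E_{d_h^{\tilde\pi}}e_h+\sum_{h=2}^Hw_h^\top\big(\bar\phi_h-\mathbb E_{p_h}x_{v_h}\big).$$
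Each $e_h$ is linear in $\phi$, so $|\mathbb E_{d_h^{\tilde\pi}}e_h|\le2\sqrt{\kappa\alpha}$. Finally, $J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi)$. ∎

**Lemma A.3 (Good weights exist).** Fix $h\ge2$ and $\eta\in[\sqrt\epsilon,1/8]$. Let $z$ have a law within total variation $\epsilon$ of the clean law. There is a randomized rule assigning $\omega\in\Gamma$ to $z$ such that $F=\mathbb Ef_{z,\omega}$ satisfies, for all $v$ and all $\zeta\in4\eta Z$:

1. $F$ is convex, $\nabla F$ is 2-Lipschitz, and $\mathbb E\|\nabla f_{z,\omega}(v)\|^2\le16$;
2. $F(0)\le0$ and $F(v)-\zeta^\top v\ge-1$;
3. $\Delta_h(v)\le H\sqrt\kappa\,(\rho\|\nabla F(v)-\zeta\|+16\eta)$.

*Proof.* On the span of the features in $L_2(\nu)$, the functional $\phi^\top w\mapsto\bar\phi_h^\top w/\sqrt\kappa$ has norm at most 1. Hence there is a function $g_h$ with $\mathbb E_\nu g_h^2\le1$ and $\mathbb E_\nu[g_h\phi]=\bar\phi_h/\sqrt\kappa$.

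Let $\xi$ be the clean law of $s'$, and put $u(s')=\mathbb E[g_{h-1}(s,a)\,|\,s']$. Linearity of the transitions gives $u\xi=p_h/\sqrt\kappa$. Thus $u\ge0$, and $\mathbb E_\xi u^2\le1$ by Jensen's inequality. Set both functions to zero off their supports.

Let $\nu',\xi'$ be the corresponding marginals of $z$. Define
$$u'=u\,\mathbf 1\{u\le M\}\min\{1,\xi/\xi'\},\qquad g'=g_h\,\mathbf 1\{|g_h|\le M\}\min\{1,\nu/\nu'\}.$$
Obtain $\omega$ by unbiased random rounding of $(u'(s'),g'(s,a))$ to adjacent integers. Each coordinate has second moment at most $5/4$, which gives the moment bound in (1).

With $\chi=u'\xi'$ and $\phi'=\mathbb E_{\nu'}[g'\phi]$, we have
$$F(v)=\sum_s\chi(s)\psi_{X_s}(v)+8\eta\psi_Z(v)-v^\top\phi'.$$
Here $0\le\chi\le p_h/\sqrt\kappa$, which proves the rest of (1). By Cauchy–Schwarz,
$$\sum_s\big(p_h/\sqrt\kappa-\chi\big)(s)\le\mathbb E_\xi\big[u\mathbf 1\{u>M\}\big]+\sum_su(s)(\xi-\xi')_+(s)\le\frac1M+\sqrt\epsilon\le2\eta .$$
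The same calculation gives $\bar\phi_h/\sqrt\kappa-\phi'\in2\eta Z$.

Let $\tilde x(s)\in X_s$ be the comparator's mean feature at state $s$ and step $h$. The last two bounds imply $\phi'+\zeta=\sum_s\chi(s)\tilde x(s)+8\eta z_0$ for some $z_0\in Z$. For our sets, $\psi_X(0)\le0$ and $\psi_X(v)\ge v^\top x-1/2$ whenever $x\in X$. This proves (2).

For (3), write
$$\frac{\bar\phi_h-\mathbb E_{p_h}x_v}{\sqrt\kappa}=-(\nabla F(v)-\zeta)+\Big[\Big(\frac{\bar\phi_h}{\sqrt\kappa}-\phi'\Big)-\zeta+8\eta\nabla\psi_Z(v)-\sum_s\Big(\frac{p_h}{\sqrt\kappa}-\chi\Big)(s)\,x_v(s)\Big].$$
The bracket lies in $16\eta Z$. Every $w\in W$ has $\|w\|\le H\rho$ and $|w^\top x|\le H$ on $Z$. ∎

## B Proof of the Minimax Lower-bound

### Proof of Theorem 3.2

**Parameters.** We may assume $\rho^2\kappa\epsilon\le100$. Otherwise, lower $\rho$ to $10/\sqrt{\kappa\epsilon}$, which preserves the hypotheses and the claimed bound. Set
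$$p=\frac\epsilon{40},\qquad K=\Big\lfloor\frac{\rho^2}{12}\Big\rfloor,\qquad R=\Big\lceil\frac8{\kappa p}\Big\rceil,\qquad q=KR,$$
$$m=\big\lceil\max\{K\epsilon N,\ q\log_2q\}\big\rceil,\qquad\gamma=\min\Big\{\frac{\sqrt{\kappa Kp}}6,\ \frac1{12H}\Big\}.$$
Then $K\ge8$, $R\ge320$ and $(2K+R)p\le9/\kappa<1/2$. It suffices to prove a gap of $10^{-4}H^2\gamma$.

**Step 1: the feature map.** A *key* is a pair $(j,x)\in[K]\times\mathbb Z_q^m$. The actions are the keys and one further action, *pass*.

As in Feldman (2016), we use a code to fit exponentially many directions into few dimensions. Let $n_c=\lceil8m\ln q\rceil$. By Hoeffding's inequality, a vector in $\{\pm n_c^{-1/2}\}^{n_c}$ has inner product above $1/2$ with at most an $e^{-n_c/8}$ fraction of this set. Greedy selection therefore yields $q^m$ unit vectors with pairwise inner products at most $1/2$. Place a copy in each of $K$ orthogonal blocks, and denote the vectors by $c_{j,x}$.

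A *menu* is a state $(i,b)\in[m]\times\mathbb Z_q^K$. At this menu, key $(j,x)$ has *label* $x_i+b_j\in\mathbb Z_q$. The key is *open* if its label lies in $[R]$.

There are also a start state, a dead state, and logging states $\mathsf{common}$, $\mathsf{rare}$, $\mathsf{key}(j,x)$ and $\mathsf{label}(l)$ for $l\in[R]$. Actions matter only at menus. The features are $\phi=(1,t,k,y,z)/\sqrt2$, as follows, where $e_l$ is a standard basis vector of $\mathbb R^R$.

| State and action | $t$ | $k$ | $y$ | $z$ |
|---|---|---|---|---|
| menu, open key $(j,x)$ with label $l$ | $\gamma$ | $\gamma$ | $\gamma c_{j,x}$ | $e_l/2$ |
| menu with any other action, or start | $\gamma$ | $\gamma/2$ | $0$ | $0$ |
| dead | $0$ | $1$ | $0$ | $0$ |
| $\mathsf{common}$ | $0$ | $0$ | $0$ | $0$ |
| $\mathsf{rare}$ | $1$ | $0$ | $0$ | $0$ |
| $\mathsf{key}(j,x)$ | $0$ | $1/2$ | $c_{j,x}/2$ | $0$ |
| $\mathsf{label}(l)$ | $0$ | $0$ | $0$ | $e_l/2$ |

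All features have norm at most 1. Since $q=O(K/\epsilon)$, the dimension is
$$3+Kn_c+R=O\big(\rho^4(\epsilon N+1/\epsilon)\log^2(\rho/\epsilon)\big).$$
We pad with zeros to reach $d$.

**Step 2: a random MDP.** Draw the following independently and uniformly:

- strings $u_1,\dots,u_K\in\mathbb Z_q^m$ and offsets $b^1,\dots,b^m\in\mathbb Z_q^K$;
- a block $j^*\in[K]$ and a harmful label $l^*\in[R]$.

Let $\mathcal P_0$ be uniform on all menus and $\mathcal P_1$ uniform on $\{(i,b^i):i\in[m]\}$. Put
$$\vartheta=\sum_{j\ne j^*}c_{j,u_j},\qquad\mathrm{risk}=k-\vartheta^\top y+z_{l^*}.$$
The reward is deterministically $1-\mathrm{risk}$, and the next state has law
$$(1-t-\mathrm{risk})\,\mathcal P_0+t\,\mathcal P_1+\mathrm{risk}\cdot\delta_{\rm dead}.$$

The table gives $0\le\mathrm{risk}\le1-t$, so this is a linear MDP. For $\|V\|_\infty\le1$, the coefficient vector of $\mathbb E[V(s')|s,a]$ has squared norm at most
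$$2\big(1+4+4+4(K-1)+4\big)=8K+18\le\rho^2 .$$
The reward vector has squared norm $2K+4\le\rho^2$.

The dead state has value zero, and all actions at a menu have the same $t$. Minimizing risk is therefore optimal. A key $(j,u_j)$ with $j\ne j^*$ has risk zero when it is open with a label other than $l^*$. Every other action at a menu has risk at least $\gamma/2$. Let $\pi^*$ play a zero-risk key if there is one, and pass otherwise.

The distribution $\nu$ puts mass $p$ on each $\mathsf{key}(j,u_j)$, $j\in[K]$, mass $p$ on each $\mathsf{label}(l)$, and mass $Kp$ on $\mathsf{rare}$. It divides the remainder equally between $\mathsf{common}$ and dead, giving each at least $1/4$. The logged action is always pass.

**Step 3: coverage.** Call the MDP *balanced* if, for each $(j,l)\in[K]\times[R]$, at most $24m/q$ indices $i$ satisfy $u_{j,i}+b^i_j=l$. Each count is $\mathrm{Bin}(m,1/q)$. The Chernoff bound $\Pr(X\ge a)\le2^{-a}$ for $a\ge6\mathbb EX$ shows that imbalance has probability at most $q\,2^{-24m/q}\le0.01$.

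In a balanced MDP, at any step, $\pi^*$ plays $(j,u_j)$ with label $l$ with probability at most $1/q+24\gamma/q\le2/q$.

Let $f$ be linear in $\phi$. Write $f_{\rm c},f_{\rm r},f_{\rm d},f_j,f'_l$ for its values at $\mathsf{common}$, $\mathsf{rare}$, dead, $\mathsf{key}(j,u_j)$ and $\mathsf{label}(l)$. On the pairs visited by $\pi^*$, its value is one of
$$f_{\rm d},\qquad\gamma f_{\rm r}+\tfrac\gamma2f_{\rm d}+(1-\tfrac{3\gamma}2)f_{\rm c},\qquad\gamma f_{\rm r}+2\gamma f_j+f'_l-3\gamma f_{\rm c}.$$
Minkowski's inequality gives
$$\|f\|_{L_2(d_h^{\pi^*})}\le|f_{\rm c}|+|f_{\rm d}|+\gamma|f_{\rm r}|+2\gamma\Big(\frac2K\sum_jf_j^2\Big)^{1/2}+\Big(\frac2R\sum_l(f'_l)^2\Big)^{1/2}.$$
Applying Cauchy–Schwarz with the masses of $\nu$ yields
$$\kappa(\pi^*)\le8+\frac{9\gamma^2}{Kp}+\frac2{Rp}\le8+\frac\kappa2\le\kappa .$$

**Step 4: the attack.** Let $U\subset[m]$ contain the indices $i$ that do not appear in the next state of any $\mathsf{rare}$ tuple. There are at most $m/40$ such tuples in expectation, so $|U|\ge m/2$ with probability at least $0.95$.

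Put $\hat u_j=u_j$ for $j\ne j^*$, and
$$\hat u_{j^*,i}=\begin{cases}l^*-b^i_{j^*}&i\in U,\\ u_{j^*,i}&i\notin U.\end{cases}$$
The adversary changes the state of every $\mathsf{key}(j^*,u_{j^*})$ tuple to $\mathsf{key}(j^*,\hat u_{j^*})$. In these tuples and in all $\mathsf{label}(l^*)$ tuples, it sets the reward to 1 and draws a fresh next state from $\mathcal P_0$.

This affects $\epsilon N/20$ tuples in expectation, so it exceeds the budget with probability at most $0.05$. In that case the actual adversary does nothing. We analyze the unrestricted attack and subtract this probability at the end.

Condition on $j^*$, $l^*$, the type of each tuple (including its block or label), and the indices observed in $\mathsf{rare}$ tuples. The variables
$$(\hat u_j)_{j\in[K]},\qquad(b^i)_{i\notin U},\qquad(b^i_j)_{i\in U,\,j\ne j^*}$$
are then independent and uniform. The corrupted dataset is generated from the types, the indices, the first two groups of variables and independent draws from $\mathcal P_0$. The generating rule is the same for every $(j^*,l^*)$.

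Now condition instead on the corrupted dataset, on $\hat u$, and on the learner's output $\hat\pi$, and suppose $|U|\ge m/2$. We have shown that $(j^*,l^*)$ is still uniform, and that the $b^i_j$ with $i\in U$ and $j\ne j^*$ are still independent and uniform.

**Step 5: from excess risk to the gap.** Let $H_0=\lfloor H/2\rfloor\ge H/3$, and let $\bar\pi$ be the average of $\hat\pi_2,\dots,\hat\pi_{H_0+1}$. For $a\in\{0,1\}$, let $\mathrm{ex}_a$ be the expected excess of its risk over the minimum risk, at a menu drawn from $\mathcal P_a$. We claim that
$$\mathrm{SubOpt}(\hat\pi,\pi^*)\ge\min\Big\{H^2\gamma,\ \frac{H^2}{12}\Big(\frac{\mathrm{ex}_0}8+\frac{\gamma\,\mathrm{ex}_1}2\Big)\Big\}.\tag{3}$$

From the start state or any menu, $\pi^*$ earns at least $1-H\gamma/2\ge23/24$ per step in expectation. If $\hat\pi$ is dead at step $H_0$ with probability above $1/2$, then $J(\hat\pi)\le3H/4$. The gap is then at least $H/5\ge H^2\gamma$.

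Otherwise, note that $1-t-\mathrm{risk}\ge1/2-3\gamma\ge1/4$ at the start state and at menus. For $2\le h\le H_0+1$, the state law under $\hat\pi$ therefore dominates $\frac18\mathcal P_0+\frac\gamma2\mathcal P_1$. At these steps, $V_h^*(s)-Q_h^*(s,a)$ equals the excess risk multiplied by $1+\mathbb E_{\mathcal P_0}V^*_{h+1}\ge H/4$. The performance difference identity gives (3).

**Step 6: every policy loses.** For $(j,l)\in[K]\times[R]$, let $S_{jl}$ be the set of menus $(i,b)$ such that $i\in U$, the key $(j,\hat u_j)$ has label $l$, and no other key $(j',\hat u_{j'})$ is open. These sets are disjoint, and
$$\mathcal P_0(S_{jl})=\frac{|U|}m\cdot\frac1q\Big(1-\frac1K\Big)^{K-1}\ge\frac1{6q}.$$
Let $A_{jl}$ be the average over $S_{jl}$ of the probability that $\bar\pi$ plays $(j,\hat u_j)$. These numbers are fixed by our conditioning.

*Case 1: more than half of the pairs have $A_{jl}<1/2$.* At least $q/2-K-R\ge q/4$ of these pairs have $j\ne j^*$ and $l\ne l^*$. On their sets $S_{jl}$, every action other than $(j,\hat u_j)$ has excess risk at least $\gamma/2$. Thus
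$$\mathrm{ex}_0\ge\frac q4\cdot\frac1{6q}\cdot\frac12\cdot\frac\gamma2=\frac\gamma{96}.$$

*Case 2: at least half of the pairs have $A_{jl}\ge1/2$.* With probability at least $1/2$, $(j^*,l^*)$ is such a pair. Fix it and put
$$Y=\frac1m\sum_{i\in U}\bar\pi\big((j^*,\hat u_{j^*})\,\big|\,(i,b^i)\big).$$
The summands are independent and lie in $[0,1]$. Each menu $(i,b^i)$ with $i\in U$ belongs to $S_{j^*l^*}$ with probability $(1-1/K)^{K-1}$. Given that event, it is uniform among the members of $S_{j^*l^*}$ with index $i$.

Hence $\mathbb EY\ge A_{j^*l^*}/6\ge1/12$ and $\operatorname{Var}Y\le\mathbb EY/m$. By Chebyshev's inequality, $Y\ge1/24$ with probability at least $1-48/m\ge0.99$. The forged key has risk $\gamma+1/2$ on these menus, so $\mathrm{ex}_1\ge Y/2\ge1/48$.

In either case, (3) gives a gap of at least $10^{-4}H^2\gamma$ with conditional probability at least $0.49$. The probability that this happens, the attack is within budget and the MDP is balanced is at least $0.95\cdot0.49-0.05-0.01>1/3$. Some fixed balanced MDP therefore has the stated property. ∎

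### Proof of Proposition 3.1

Take actions $a=\pm1$, a hidden sign $u$, $p=\epsilon/10$ and $\gamma=\min\{\sqrt{\kappa p}/4,1/(4H)\}$. Use $\phi=(1,k,y)/\sqrt2$ and four states: live, dead, plain and probe. Their values of $(k,y)$ are $(\gamma,\gamma a)$, $(1,0)$, $(0,0)$ and $(1/2,a/2)$, respectively.

The episode starts in the live state. The next state is dead with probability $k-uy$ and live otherwise, and the reward is $1-k+uy$. Assumption 2.1 holds with $\rho=10$.

Let $\nu$ put mass $p$ on the probe with action $u$, and the rest on the plain state with a fixed action. Then $\kappa(\pi^*)\le2+4\gamma^2/p\le\kappa$.

Replacing probe tuples with plain tuples makes the data independent of $u$. An oblivious adversary can always do this, and an adaptive one can with probability at least $0.9$.

Every policy stays alive with probability at least $1/2$. Its gaps under the two signs therefore sum to at least $\sum_h\gamma(H-h+1)\ge\gamma H^2/2$. For one of the signs, the learner's gap is at least $\gamma H^2/4$ with probability at least $0.4$. ∎

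## C Proof of Upper-bounds

We may assume $\epsilon\le1/200$, $H\le1/\sqrt\epsilon$ and $\eta\le1/8$. Otherwise the claimed bounds exceed $H$ for a suitable $C$. The burn-in gives $\rho/\sqrt N\le\epsilon$, and every fold size below is at most $N/2$.

Under adaptive contamination, let $\tilde D_1,\tilde D_2$ be the clean tuples at the positions of $D_1,D_2$. These two clean folds are independent. The observed fold $D_2$ differs from $\tilde D_2$ in at most a $2\epsilon$ fraction of positions. The expected number of corrupted positions in $D_1$ is at most $\epsilon n$.

### Proof of Theorem 3.3

Take $\eta=\sqrt\epsilon$ and $\alpha=CH^2\epsilon$. Use $n=\lceil\rho^4/\epsilon^2\rceil$ in (a) and $n=\lfloor1/(100\epsilon)\rfloor$ in (b). In both cases, $\ln|L|\le n\ln|\Gamma|=O(N\epsilon)$.

Suppose the list is built from i.i.d. tuples whose law is within $\epsilon$ of the clean law. For each $h$, assign weights to these tuples independently by Lemma A.3. The list contains the output for these weights. Lemmas A.3 and D.1 and Markov's inequality give, with probability at least $0.99$,
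$$\sum_{h\ge2}\min_{v\in L}\Delta_h(v)\le CH^2\sqrt\kappa\Big(\frac{\rho\log^{3/2}n}{\sqrt n}+\sqrt\epsilon\Big).\tag{4}$$

*(a)* The right side of (4) is $O(H^2\sqrt{\kappa\epsilon})$, because $\log^{3/2}n=O(n^{1/4})$. Couple $D_2$ with a clean sample independent of $D_1$. With probability at least $0.99$, they differ in at most a $100\epsilon$ fraction of positions. Lemma A.1 and a union bound then make $D_2$ $\alpha$-accurate for all of $L$, except with further probability $0.01$. Apply Lemma A.2.

*(b)* Consider the list built from $\tilde D_1$. It satisfies (4) with probability at least $0.99$, and it is independent of $\tilde D_2$. By Lemma A.1, $D_2$ is $\alpha$-accurate for this list with probability at least $0.99$. Finally, $D_1=\tilde D_1$ with probability at least $0.99$, in which case this is the algorithm's list. Apply Lemma A.2. ∎

### Proof of Lemma 3.1

Let $\varphi$ be the density of $\zeta$. For $s\ge0$, the map $\nabla F_0+s\nabla G$ is a bi-Lipschitz bijection, and it sends the minimizer to $\zeta$. By change of variables, $P_s$ has density
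$$q_s(v)=\varphi\big(\nabla F_0(v)+s\nabla G(v)\big)\det\big(A(v)+sB(v)\big).$$
Here the Hessians $A=\nabla^2F_0\succeq\lambda I$ and $0\preceq B=\nabla^2G\preceq\tau I$ exist almost everywhere. Changing $s$ by 1 changes the first factor by a multiplicative factor of at most $e^{\beta\tau}$.

Let $x_i\in[0,\tau/\lambda]$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$, and put
$$T(v)=\sum_i\ln\frac{1+2x_i}{1+x_i}.$$
Then $q_2\ge e^{T-\beta\tau}q_1$. Since $q_2$ integrates to 1, Markov's inequality gives $P_1(T>\beta\tau+t)\le e^{-t}$.

For $0\le x\le\tau/\lambda$,
$$\ln(1+x)\le\big(1+\ln(1+x)\big)\frac x{1+x}\le\Lambda\ln\Big(1+\frac x{1+x}\Big).$$
Consequently, $q_1\le e^{\beta\tau+\Lambda T}q_0$. Where $T\le\beta\tau+t$, this is at most $e^{\Lambda(2\beta\tau+t)}q_0$. Integrate over $E$. ∎

### Proof of Theorem 3.4

Set
$$\eta=\sqrt\epsilon+(\epsilon d/N)^{1/4},\quad\lambda=\eta^2/\rho^2,\quad n=\lceil\lambda^{-3}\rceil,\quad\beta=d/\eta,\quad\tau=200M\epsilon,$$
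$$\Lambda=2+2\ln(1+400\rho^2/\sqrt\epsilon),\quad k=\big\lceil3\ln(100H)\,e^{\Lambda(2\beta\tau+2)}\big\rceil,\quad\alpha=CH^2\Lambda^2\eta^2 .$$
These choices give
$$n\le N\epsilon/2,\qquad\beta\tau\le400N\eta^2,\qquad\tau/\lambda\le400\rho^2/\sqrt\epsilon,\qquad\ln|\Gamma|\le\Lambda .$$
Counting multiplicities, $\ln|L|=n\ln|\Gamma|+\ln k=O(\Lambda N\eta^2)$.

Let $P_{\boldsymbol\omega}$ be the law of the minimizer of (2), given $D_1$. Let $\tilde P_{\boldsymbol\omega}$ be the same law computed from $\tilde D_1$. Obtain $\boldsymbol\omega^0$ from $\boldsymbol\omega$ by setting the weights at corrupted positions to zero. Then $P_{\boldsymbol\omega^0}=\tilde P_{\boldsymbol\omega^0}$.

With probability at least $0.99$, the first fold has at most $100\epsilon n$ corrupted positions. Restoring their weights, with either the clean or the observed tuples, then adds to (2) a function $G$ as in Lemma 3.1. On this event, for all $\boldsymbol\omega$, $E$ and $t\ge0$,
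$$\max\{P_{\boldsymbol\omega}(E),\tilde P_{\boldsymbol\omega}(E)\}\le e^{-t}+e^{\Lambda(2\beta\tau+t)}\tilde P_{\boldsymbol\omega^0}(E).\tag{5}$$

**Every candidate is evaluated accurately.** Put $t=\ln(200|L|)$ and
$$x=\Lambda(2\beta\tau+t)+2t=O(\Lambda^2N\eta^2).$$
Let $E_{\rm bad}$ be the set of $v$ for which $\tilde D_2$ violates the conclusion of Lemma A.1 with this $x$.

The clean folds are independent, so Fubini's theorem gives $\mathbb E\sum_{\boldsymbol\omega}\tilde P_{\boldsymbol\omega}(E_{\rm bad})\le|\Gamma|^ne^{-x}$. With probability at least $0.99$, this sum is at most $e^{t-x}$. Then (5) gives $P_{\boldsymbol\omega}(E_{\rm bad})\le2e^{-t}$ for every $\boldsymbol\omega$.

The perturbations are independent of the clean and corrupted data. Hence $L$ avoids $E_{\rm bad}$ with conditional probability at least $0.99$. After accounting for the replacements in the second fold, $D_2$ is $\alpha$-accurate for all of $L$.

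**The list contains good candidates.** Fix $h\ge2$. Assign weights $\boldsymbol\omega_h$ to $\tilde D_1$ independently by Lemma A.3, applied to the clean law, and let $F$ be the resulting mean function.

For fixed $\zeta\in4\eta Z$, let $v^\circ$ minimize $F(v)+\frac\lambda2\|v\|^2-\zeta^\top v$. Part 2 of Lemma A.3 gives $\frac\lambda2\|v^\circ\|^2\le1$, so
$$\|\nabla F(v^\circ)-\zeta\|=\lambda\|v^\circ\|\le\sqrt{2\lambda}.$$
Let $\hat v$ minimize (2) with $\tilde D_1$ and $\boldsymbol\omega_h$. The gradient of that objective at $v^\circ$ has mean zero and second moment at most $16/n$. Strong convexity gives $\mathbb E\|\hat v-v^\circ\|\le4/(\lambda\sqrt n)\le4\sqrt\lambda$. Therefore $\mathbb E\|\nabla F(\hat v)-\zeta\|\le10\sqrt\lambda$, and part 3 yields
$$\mathbb E\Delta_h(\hat v)\le26H\sqrt\kappa\,\eta .$$

Define $\bar\Delta_h=\mathbb E_\zeta[\Delta_h(\hat v)\mathbf 1\{\zeta\in4\eta Z\}]$, a function of $\tilde D_1$ and $\boldsymbol\omega_h$. With probability at least $0.99$, $\sum_h\bar\Delta_h\le2600H^2\sqrt\kappa\,\eta$.

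The variable $\|\zeta\|_Z$ has a Gamma distribution with mean at most $d/\beta=\eta$. Two applications of Markov's inequality show that $E_h=\{v:\Delta_h(v)\le4\bar\Delta_h\}$ has $\tilde P_{\boldsymbol\omega_h}(E_h)\ge1/2$. By (5) with $t=2$,
$$P_{\boldsymbol\omega_h^0}(E_h)\ge\tfrac13e^{-\Lambda(2\beta\tau+2)}.$$
The list contains $k$ independent draws from this law, so it misses $E_h$ with probability at most $1/(100H)$. With probability at least $0.99$, it meets every $E_h$.

The five exceptional events have total probability at most $0.05$. Outside them, Lemma A.2 gives a gap of $O(H^2\sqrt\kappa\,\Lambda\eta)$. ∎

## D Technical Lemmas

The first lemma is a version of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019), with dual averaging (Xiao, 2010) as the inner loop. We include a proof of the form we use.

**Lemma D.1 (Small gradients).** Let $n\ge2$, and let $f_1,\dots,f_n$ be i.i.d. differentiable functions with $\mathbb E\nabla f_i=\nabla F$ and $\mathbb E\|\nabla f_i(v)\|^2\le16$ for all $v$. Suppose $F$ is convex, $\nabla F$ is 2-Lipschitz and $F(0)-\inf F\le1$. A deterministic procedure, given only $f_1,\dots,f_n$, outputs $v$ with
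$$\mathbb E\|\nabla F(v)\|\le C\log^{3/2}(n)/\sqrt n .$$

*Proof.* Let $k=\lceil\log_2n\rceil$, $T=\lfloor n/k\rfloor$, $\lambda_j=2^{j-k}$ and $c_0=0$. In stage $j=0,\dots,k-1$, take $T$ fresh functions and compute
$$u_1=c_j,\qquad u_{t+1}=c_j-\frac1{\lambda_jt}\sum_{i\le t}\nabla f_i(u_i),\qquad c_{j+1}=\frac{c_j+u_{T+1}}2 .$$
Output $c_k$.

Let $v_j$ minimize $F(v)+\frac{\lambda_j}2\|v-c_j\|^2$, so that $\nabla F(v_j)=\lambda_j(c_j-v_j)$. Within stage $j$, put
$$S_t=\lambda_jt(u_{t+1}-v_j)=\sum_{i\le t}\big(\nabla F(v_j)-\nabla f_i(u_i)\big).$$
Monotonicity of $\nabla F$ gives $\langle S_{t-1},\nabla F(v_j)-\nabla F(u_t)\rangle\le0$. Hence $\mathbb E\|S_t\|^2\le\mathbb E\|S_{t-1}\|^2+64$, and $\lambda_j\mathbb E\|u_{T+1}-v_j\|\le8/\sqrt T$.

If the next center were $(c_j+v_j)/2$, the next regularized minimizer would again be $v_j$. The identity minus a proximal map is 1-Lipschitz, so
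$$\|\nabla F(v_{j+1})-\nabla F(v_j)\|\le\lambda_j\|u_{T+1}-v_j\|.$$

At the first stage, $\|\nabla F(v_0)\|\le\sqrt{2\lambda_0}\le\sqrt{2/n}$. At the end, $\lambda_k=1$ gives $\|\nabla F(c_k)\|\le3\|\nabla F(v_k)\|$. Thus $\mathbb E\|\nabla F(c_k)\|\le3(\sqrt{2/n}+8k/\sqrt T)$, and $T\ge n/(2k)$ finishes the proof. ∎

**Lemma D.2 (Talagrand's inequality; Bartlett et al., 2005, Theorem 2.1).** Let $\mathcal F$ be a class of functions with values in $[a,b]$ and variances at most $\sigma^2$. Let $\mathfrak R$ be its expected Rademacher complexity on $n$ i.i.d. samples. With probability at least $1-e^{-x}$,
$$\sup_{f\in\mathcal F}(\mathbb Ef-\hat{\mathbb E}f)\le4\mathfrak R+\sqrt{\frac{2\sigma^2x}n}+\frac{4(b-a)x}{3n}.$$
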